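# Projecting with Perturbed Optimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear solver over a polytope can be smoothed by averaging it over noisy inputs, or by regularizing its objective. Every noise distribution induces a regularizer. We ask when the squared Euclidean norm arises in this way, that is, when the Euclidean projection is the expected output of a perturbed solver. We answer this for all polytopes and all noise distributions. The polytope must be an orthogonal product with two kinds of factors, and every such product works. Factors of the first kind include order polytopes, and use noise on a segment. Factors of the second kind are cyclic simplices, and use noise on a closed polygon. We deduce that the binary output spaces on which every separable regularizer comes from noise are exactly the lattices of sets, up to coordinate flips. We also show that no noise reproduces a quadratic relaxation of top-$k$ selection or ranking, or the Sinkhorn operator, outside the simplex cases.

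## 1 Introduction

The solution of a linear program is a piecewise constant function of its objective, so it must be smoothed before it can be used in gradient-based training. One option is to add a strictly convex regularizer. The squared norm turns the solver into a Euclidean projection, which underlies sparsemax (Martins and Astudillo, 2016), SparseMAP (Niculae et al., 2018) and fast soft ranking (Blondel et al., 2020). Another option, developed by Berthet et al. (2020), is to average the original solver over random shifts of its input. This needs no new algorithm, and one call to the solver gives an unbiased estimate.

Berthet et al. observe that every perturbed optimizer is a regularized one, for a regularizer that is usually implicit. They also contrast their parallel method with the sequential computation of SparseMAP. This suggests a question: **on which polytopes does a well-chosen noise compute the projection itself?** We give the complete list.

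**Related work.** The passage from noise to regularizers is classical (Hofbauer and Sandholm, 2002; Abernethy et al., 2014). Its converse has been studied on the unit simplex, where it is governed by the signs of mixed derivatives of the choice probabilities. Hofbauer and Sandholm rule out the logarithmic barrier for four or more classes. Feng et al. (2017) compare the two families of choice models, and the preprint arXiv:2612.17151 treats sparsemax and entmax. Jaffe and Weyl (2010) and Armstrong and Vickers (2015) study the related question of linear demand. These works use the fact that, on a simplex, the mean of the solver determines its distribution. This fails on every other polytope, and we know of no earlier classification beyond the simplex.

Our constructions have known ancestors. Isotonic regression is an integral of thresholded linear problems (Barlow et al., 1972), and the same holds for separable objectives (see Bach, 2013). This is the case of order polytopes (Stanley, 1986). The second construction is a geometric form of the linear demand in Salop's (1979) circular city. It also reflects the equality, on a circle, of the Wasserstein and $\dot H^{-1}$ distances to the uniform measure (Graham, 2020). The simplices involved are among Fiedler's (2011) cyclic simplices. Our main contribution is to find the full extent of these two mechanisms and to prove that there is no third.

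**Contributions.**

- We classify the polytopes whose Euclidean projection is a perturbed maximizer, with no assumption on the noise (Theorem 3.2).
- We characterize the binary output spaces on which all separable regularizers come from noise (Proposition 4.1).
- We exclude all quadratic regularizers for top-$k$ selection, ranking and assignment, and show that their projections cannot be approximated arbitrarily well (Proposition 4.2).
- We exclude the Sinkhorn operator and its variants with other entrywise regularizers (Proposition 4.3).

All proofs are in Appendix A.

## 2 Regularizers that come from noise

Let $\mathcal C\subset\mathbb R^d$ be a polytope with vertex set $\mathcal Y$. We write
$$F_{\mathcal C}(\theta)=\max_{y\in\mathcal C}\langle y,\theta\rangle,\qquad y^*_{\mathcal C}(\theta)=\operatorname*{arg\,max}_{y\in\mathcal C}\langle y,\theta\rangle .$$
A *regularizer* is a continuous, strictly convex function $\Omega$ on $\mathcal C$. The maximizer of $\langle y,\theta\rangle-\Omega(y)$ is denoted by $y_\Omega(\theta)$.

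**Definition 2.1.** A random vector $Z$ **represents** $\Omega$ if, for almost every $\theta$,
$$\mathbf E[y^*_{\mathcal C}(\theta+Z)]=y_\Omega(\theta).\tag{1}$$

By Fubini's theorem, the left side is well defined for almost every $\theta$. The law of $Z$ does not depend on $\theta$, but is otherwise arbitrary. We set the temperature to one, since $Z$ represents $\Omega$ exactly when $\varepsilon Z$ represents $\varepsilon\Omega$.

**Proposition 2.1.** *Suppose that $Z$ represents $\Omega$. Then for every $\theta$, the maximizer in (1) is almost surely (a.s.) unique and (1) holds. Moreover, $Z$ represents the restriction of $\Omega$ to every face of $\mathcal C$.*

**Projections.** For $\Omega=\frac12\|\cdot\|^2$, the map $y_\Omega$ is the Euclidean projection $\Pi_{\mathcal C}$. It is convenient to put $W=-Z$. We call $W$ a **projecting noise** for $\mathcal C$ if
$$\Pi_{\mathcal C}(\theta)=\mathbf E[y^*_{\mathcal C}(\theta-W)]\quad\text{for all }\theta.\tag{2}$$
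This property is preserved when the same isometry or dilation is applied to $\mathcal C$ and $W$. Only the orthogonal projection of $W$ onto the affine hull of $\mathcal C$ matters. A general quadratic regularizer $\frac12\|Ay\|^2+\langle c,y\rangle$, with $A$ invertible, is representable exactly when $A\mathcal C$ has a projecting noise.

## 3 Projections as perturbed maximizers

**Definition 3.1.** A **Thales polytope** is a polytope for which some segment $[a,b]$ has the following property: its orthogonal projection onto the line through any edge is that edge.

Examples are points, boxes, right triangles, and quadrilaterals with two opposite right angles. So is the order polytope $\{y\in[0,1]^d: y_i\le y_j\text{ whenever }i\prec j\}$ of any partial order, with $a=0$ and $b=\mathbf 1$.

**Definition 3.2.** A simplex of dimension $k\ge2$ is **cyclic** if its vertices can be numbered $v_0,\dots,v_k$, with $v_{k+1}=v_0$, so that the vectors $e_i=v_{i+1}-v_i$ satisfy
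$$\langle e_i,e_j\rangle=\rho\,(r_i\delta_{ij}-r_ir_j)\tag{3}$$
for some $\rho>0$ and positive weights $r_i$ of sum one. Its **loop noise** picks the edge $[v_i,v_{i+1}]$ with probability $r_i$, then a uniform point on it.

All choices of weights occur. Indeed, take orthogonal vectors $f_i$ with $\|f_i\|^2=\rho r_i$, and set $e_i=f_i-r_i\sum_jf_j$. The cyclic triangles are exactly the acute ones, since any three positive numbers have the form $\rho r_0r_1,\rho r_1r_2,\rho r_0r_2$. Merging consecutive edges and adding their weights shows that all faces of dimension at least two of a cyclic simplex are cyclic.

**Proposition 3.1.** *A uniform point of $[a,b]$ is a projecting noise for a Thales polytope. The loop noise is a projecting noise for a cyclic simplex.*

On an orthogonal product, both sides of (2) split over the factors. Any coupling of projecting noises for the factors therefore works for the product. This produces every example.

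**Theorem 3.2.** *A polytope has a projecting noise if and only if it is isometric to an orthogonal product*
$$\mathcal C_0\times\sigma_1\times\dots\times\sigma_m,\qquad m\ge0,$$
*where $\mathcal C_0$ is a Thales polytope and the $\sigma_j$ are cyclic simplices.*

| | Thales polytope | Cyclic simplex |
|---|---|---|
| support of the noise in Proposition 3.1 | a segment | a loop through all vertices |
| two-dimensional faces | right triangles, quadrilaterals with two opposite right angles | acute triangles |
| familiar instance | bounded isotonic regression | sparsemax on three classes |

The proof moves $\theta$ across a facet. The projection leaves the facet at unit speed, and the solver can follow only through faces perpendicular to that facet. This determines the two-dimensional faces, and forces each acute triangle to extend to a cyclic factor.

*Remark 1.* If $W$ has a density on the affine hull of $\mathcal C$, Lemma A.3 shows that all two-dimensional faces are rectangles. Then $\mathcal C$ is a zonotope with orthogonal generators, that is, a box. All other examples need singular noise.

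## 4 Consequences for structured prediction

The Fenchel–Young loss associated with $\Omega$ has gradient $y_\Omega(\theta)-y$ for a label $y$. Thus $Z$ represents $\Omega$ exactly when the one-call gradient $y^*_{\mathcal C}(\theta+Z)-y$ of Berthet et al. is unbiased for that loss.

**Binary outputs.** A regularizer is *separable* if it has the form $\sum_i\omega_i(y_i)$, with each $\omega_i$ continuous and strictly convex on $[0,1]$. To *flip* a coordinate is to replace $y_i$ by $1-y_i$.

**Proposition 4.1.** *For $\mathcal Y\subset\{0,1\}^d$, the following are equivalent.*

1. *$\mathcal C$ is a Thales polytope.*
2. *After flipping some coordinates, $\mathcal Y$ is closed under coordinatewise minimum and maximum.*
3. *Every separable regularizer on $\mathcal C$ is representable.*

The implication from 2 to 3 is the classical thresholding argument. It applies, for instance, to monotone paths in a grid, each encoded by the cells below it.

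**Top-$k$, ranking and assignment.** The associated polytopes are the hypersimplex $\{y\in[0,1]^d:\mathbf 1^\top y=k\}$, the permutahedron of $(1,\dots,d)$, and the Birkhoff polytope of $d\times d$ doubly stochastic matrices.

**Proposition 4.2.** *Let $\mathcal C$ be a hypersimplex with $2\le k\le d-2$, or a permutahedron or Birkhoff polytope with $d\ge3$. No quadratic regularizer on $\mathcal C$ is representable. Moreover, there is an absolute constant $\eta_0>0$ such that, for every $Z$,*
$$\operatorname*{ess\,sup}_\theta\big\|\mathbf E[y^*_{\mathcal C}(\theta+Z)]-\Pi_{\mathcal C}(\theta)\big\|\ge\eta_0 .$$

**Sinkhorn.** Gumbel noise represents the negative entropy on the unit simplex. No noise does so for the entropic relaxation of assignment (Cuturi, 2013), and the obstruction is not specific to entropy.

**Proposition 4.3.** *Let $d\ge3$, and let $\omega$ be continuous and strictly convex on $[0,1]$. The regularizer $\sum_{i,j}\omega(Y_{ij})$ on the Birkhoff polytope is not representable.*

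## 5 Conclusion

Perturbation and quadratic regularization agree only on products of Thales polytopes and cyclic simplices. When they agree, one scalar random variable per factor suffices. For top-$k$ selection, ranking and assignment, the two methods give different operators however the noise is tuned. We have not treated general convex bodies. There the matrix interval $\{0\preceq Y\preceq I\}$, with noise uniform on the segment $[0,I]$, is a further example.

## A Proofs of technical results

Interiors are relative to the affine hull. We use the same letter for an oriented edge and its vector.

### Proof of Proposition 2.1

The function $\Phi(\theta)=\mathbf E[F_{\mathcal C}(\theta+Z)-F_{\mathcal C}(Z)]$ is convex and Lipschitz. Almost everywhere, its gradient is $y_\Omega=\nabla\Omega^*$. Hence $\Phi-\Omega^*$ is constant, and $\Phi$ is differentiable everywhere. The sum of its directional derivatives along $u$ and $-u$ is the expected width of the maximizing face in direction $u$. That face is therefore a.s. a point, and (1) holds for every $\theta$.

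Let $n$ expose a face $G$. Replace $\theta$ by $\theta+tn$ in (1) and let $t\to\infty$. The right side tends to the regularized maximizer on $G$. For almost every $\theta$, the left side tends to $\mathbf E[y^*_G(\theta+Z)]$ by dominated convergence. ∎

### Proof of Proposition 3.1

In both cases $\langle W,e\rangle$ has no atoms, for every edge $e$. This is clear for the segment, and follows from (C1) below for the loop. So the maximizer is a.s. unique, and its mean is continuous in $\theta$.

It suffices to prove (2) in the interior of $\mathcal C$. It then holds on $\mathcal C$ by continuity. For general $\theta$, put $p=\Pi_{\mathcal C}(\theta)$. The point $y^*_{\mathcal C}(p-W)$ has mean $p$, so it lies a.s. in the smallest face containing $p$. The functional $\theta-p$ is maximal on that face. Hence $y^*_{\mathcal C}(\theta-W)=y^*_{\mathcal C}(p-W)$ a.s.

**Thales polytopes.** Orient each edge from the image of $a$ to the image of $b$. The point $(a+b)/2$ projects to the midpoint of every edge, so it is equidistant from all vertices. Every vertex $x$ maximizes both $x-a$ and $x-b$ over $\mathcal C$, because neither functional increases along an edge leaving $x$. For vertices $x,y$, equidistance gives
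$$\langle x-a,y-x\rangle=\langle y-b,x-y\rangle .$$
Write $x\preceq y$ when this number is zero. In that case $y$ maximizes $x-a$, and $x$ maximizes $y-b$.

Let $y$ maximize $b-a$ over a face $G$. All edges of $G$ at $y$ point towards $y$, so $y-b$ is orthogonal to $G$. Hence $x\preceq y$ for all vertices $x$ of $G$. If $\dim G>0$, each point of $G$ is a convex combination of $y$ and a point of a smaller face. By induction, each $\theta\in\mathcal C$ can be written as
$$\theta=\int_0^1y(s)\,ds,\qquad y(s)\in\mathcal Y,\quad y(t)\preceq y(s)\ \text{ for } s\le t.\tag{4}$$
Then
$$\theta-a-t(b-a)=\int_0^t(y(s)-b)\,ds+\int_t^1(y(s)-a)\,ds ,$$
and $y(t)$ maximizes every integrand. It therefore maximizes the left side. Averaging over $t$ gives (2).

**Cyclic simplices.** Rescale the simplex $\sigma$ so that $\rho=1$, and extend the indices periodically. Choose reals $s_i$ with $s_{i+1}-s_i=r_i$. Let $\gamma$ be the $1$-periodic path that is affine between the values $\gamma(s_i)=v_i$. The loop noise is $\gamma(T)$, with $T$ uniform on $\mathbb R/\mathbb Z$. Let $p_i$ be the barycentric coordinates. We record three facts for later use.

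**(C1)** For distinct vertices, $\langle\gamma(t),v_j-v_i\rangle$ is strictly monotone on each of the two arcs between $s_i$ and $s_j$.

This holds because, by (3), $\langle\gamma(t),e_i\rangle$ has slope $1-r_i$ on $(s_i,s_{i+1})$ and slope $-r_i$ on the complementary arc $J_i=(s_{i+1},s_i+1)$.

**(C2)** The facet opposite to $v_i$ has outer normal
$$n_i=\frac{v_{i+1}-v_i}{r_i}+\frac{v_{i-1}-v_i}{r_{i-1}} .$$
In particular, $v_i+\epsilon n_i\in\sigma$ for small $\epsilon>0$.

Indeed, (3) gives $\langle n_i,e_j\rangle=\delta_{ij}-\delta_{i-1,j}$, so $n_i=-\nabla p_i$.

**(C3)** For interior $\theta$, define the *cut point* $t_i\in J_i$ by $\langle\theta-\gamma(t_i),e_i\rangle=0$. Then $t_i-t_{i-1}=p_i(\theta)$. The face of $\sigma$ maximizing $\theta-\gamma(t)$ is $\{v_i\}$ for $t_{i-1}<t<t_i$, and is $[v_i,v_{i+1}]$ for $t=t_i$.

To see this, note that $t_i$ is affine in $\theta$. At $\theta=v_j$, it is the representative of $s_j$ modulo one in $[s_{i+1},s_i+1]$. So $t_i-t_{i-1}$ agrees with $p_i$ at the vertices, hence everywhere. Next, fix $t\in[t_{i-1},t_i]$. The indices $j$ with $s_j\in[t-1,t]$ include $i$ and cover all vertices. For consecutive such indices,
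$$\langle v_{j+1}-v_j,\theta-\gamma(t)\rangle=r_j(t-t_j).\tag{5}$$
As the $t_j$ are strictly increasing, the maximizing face is as stated.

By (C3), the solver returns $v_i$ with probability $p_i(\theta)$. This proves (2). ∎

### Proof of Theorem 3.2

Sufficiency follows from Proposition 3.1. For necessity, let $W$ be a projecting noise with values in the affine hull of $\mathcal C$, and let $S$ be its support. By Proposition 2.1, each lemma below also applies to any face, with $W$ projected onto its affine hull.

For an edge $e$ from $v$ to $u$, equation (2) on that edge says that
$$U_e=\langle W-v,e\rangle/\|e\|^2\quad\text{is uniform on }[0,1].\tag{6}$$
Thus $S$ is compact, and all vertices are at the same distance $R$ from $\mathbf EW$. We take $\mathbf EW$ as the origin.

Let $K$ be the convex hull of some vertices of $\mathcal C$, and suppose that $W$ is also projecting for $K$. For example, $K$ can be a face. Integrating (2) gives
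$$\mathbf E\,F_K(\theta-W)=\tfrac12\big(\|\theta\|^2+R^2-\operatorname{dist}(\theta,K)^2\big).\tag{7}$$
The constant is found at a vertex $\theta=v$, where the solver returns $v$ a.s. and the left side equals $R^2$.

**Lemma A.1 (Comparison).** *For such a polytope $K$, we have $F_{\mathcal C}(\theta-w)=F_K(\theta-w)$ for all $\theta\in K$ and $w\in S$. In particular,*
$$F_{\mathcal C}(n)=F_K(n)\quad\text{if } w+\epsilon n\in K\text{ for some }w\in S,\ \epsilon>0.\tag{8}$$
*Moreover, $S\subset\mathcal C$.*

*Proof.* The function $F_{\mathcal C}-F_K$ is continuous and nonnegative. By (7), its mean at $\theta-W$ is zero. This proves the first claim, and (8) follows.

The inclusion is proved by induction on the dimension, starting from (6). Let $G$ be a facet, and let $\bar w$ be the projection of $w\in S$ onto its affine hull. By induction $\bar w\in G$. By the first claim, the normal vector $\bar w-w$ is maximized on $G$. So $w$ is on the inner side of $G$. ∎

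**Crossing a facet.** Fix a facet $G$ with inner unit normal $\nu$. Write each point as $x=\bar x+h(x)\nu$, with $\bar x$ in the affine hull of $G$, and put $H=h(W)\ge0$. For a vertex $y\notin G$ and a vector $x$ parallel to $G$, define
$$g_y(x)=F_G(x)-\langle\bar y,x\rangle,\qquad \Delta_y(\theta,w)=h(y)h(w)+g_y(\theta-\bar w).$$
By Lemma A.1, $\Delta_y\ge0$ on $G\times S$. Call $y$ *active* if $\Delta_y(\theta,w)=0$ for some $w\in S$ and some $\theta$ in the interior of $G$.

Subtract (7) for $G$ from (7) for $\mathcal C$, at the point $\theta+\delta\nu$. For $\theta$ in the interior of $G$ and small $\delta>0$, this gives
$$\frac{\delta^2}{2}=\mathbf E\max_{y\text{ active}}\big[h(y)(\delta-H)-g_y(\theta-\bar W)\big]_+ .\tag{9}$$
The inactive vertices drop out because the bracket equals $h(y)\delta-\Delta_y(\theta,W)$ and $S$ is compact. The threshold on $\delta$ is uniform on compact sets of $\theta$. For the same reason, every interior $\theta$ has some $y$ and $w$ with $\Delta_y(\theta,w)=0$.

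Call a face of $\mathcal C$ *vertical over* a face $K$ of $G$ if it strictly contains $K$ and projects onto $K$. There is at most one such face, and its dimension is $\dim K+1$. A *vertical edge* is a vertical face over a vertex.

**Lemma A.2 (Active vertices).** *Suppose that $\Delta_y(\theta,w)=0$, with $\theta$ interior to $G$ and $w\in S$. Then $h(w)=0$, $g_y\ge0$, and $\bar y$ lies in the face of $G$ maximizing $\theta-w$. Moreover, $y$ belongs to a vertical face over the smallest face of $G$ containing $\bar y$.*

*Proof.* The point $x=\theta-\bar w$ is a local minimum of $g_y$, which is convex and positively homogeneous. Hence $g_y\ge0$ and $g_y(x)=0$. It follows that $\bar y\in G$, that $\bar y$ maximizes $x$ on $G$, and that $h(w)=0$.

The vertices outside $G$ that maximize $x$ on $\mathcal C$ are the $y'$ with $\Delta_{y'}(\theta,w)=0$, and the same argument applies to them. So the maximizing face of $\mathcal C$ projects onto the maximizing face of $G$. Within the former, the preimage of the smallest face containing $\bar y$ is the required vertical face. ∎

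**Lemma A.3 (Polygons and simplices).** *If $\mathcal C$ is a simplex, the law of $W$ is unique. If $\mathcal C$ is a polygon, one of the following holds.*

1. *It is a rectangle.*
2. *It is a right triangle, or a non-rectangular quadrilateral with two opposite right angles, and $W$ is uniform on its Thales segment.*
3. *It is an acute triangle, and $W$ is its loop noise.*

*Proof.* On a simplex, (2) determines $\mathbf P(\langle W-\theta,v_j-v_0\rangle>0\text{ for all }j\ne0)$ for every $\theta$. This is the joint survival function of a system of linear coordinates of $W$.

Let $G$ be an edge of a polygon, with no right angle at either end. It has no vertical edge. For each interior $\theta\in G$, Lemma A.2 therefore forces $\theta-w=0$. Hence $G\subset S$, and (6) for the two adjacent edges shows that neither angle at $G$ is obtuse.

Consequently, both neighbors of an obtuse vertex $a$ have right angles. The polygon is inscribed in a circle, so the next vertex on either side is the antipode $b$ of $a$. The polygon is then a quadrilateral as in case 2. A polygon without obtuse vertices is a triangle or a rectangle.

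In case 2 there are three pairwise nonparallel edges, so (6) determines the mean and covariance of $W$. They agree with those of a uniform point of $[a,b]$. Thus $W$ lies on that line, and (6) gives its law. Case 3 follows from uniqueness. ∎

We note a consequence. Suppose that a facet $G$ has no vertical edge, and consider a vertical polygon over an edge $e=[v,v+e]$ of $G$. Both of its angles at $e$ are acute. By Lemma A.3 it is a triangle with some apex $y$, and it is either acute or right at $y$. Write $\bar y=v+\lambda e$. Let $\Lambda$ be the piecewise affine function with $\Lambda(0)=\Lambda(1)=0$ and $\Lambda(\lambda)=h(y)$. Then
$$H\in\{0,\Lambda(U_e)\}\ \text{ a.s.},\qquad \mathbf P(H=0)=\frac{\lambda(1-\lambda)\|e\|^2}{h(y)^2}.\tag{10}$$
For a right triangle, both sides of the last equality are one. For an acute triangle with $e=e_0$, formula (3) gives $\lambda=r_2/(1-r_0)$ and $h(y)^2=\rho r_1r_2/(1-r_0)$, so both sides equal $r_0$.

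**Lemma A.4 (Extending a cyclic simplex).** *If $\mathcal C$ has a cyclic simplex $\sigma$ as a facet, then $\mathcal C$ is a cyclic simplex or a right prism over $\sigma$.*

*Proof.* We use induction on $k=\dim\sigma\ge2$. Rescale so that $\rho=1$, and take $G=\sigma$ above. By uniqueness, $\bar W=\gamma(T)$ with $T$ uniform. By (C3) and Lemma A.2, every active vertex projects into one of the edges $e_i$.

**Case 1: there is no vertical edge.** The active vertices are then apexes $y_i$ of vertical triangles over the edges $e_i$, for $i$ in a nonempty set $I$. Write $\bar y_i=v_i+\lambda_ie_i$, and let $\Lambda_i$ be the function in (10). Put
$$\alpha(t)=\mathbf P(H=0\mid T=t),\qquad \bar\alpha=\mathbf P(H=0)>0 .$$

Fix an interior $\theta$. The function $t\mapsto g_{y_i}(\theta-\gamma(t))$ vanishes only at $t_i$. By (5), its slopes on the two sides of $t_i$ are $-\lambda_ir_i$ and $(1-\lambda_i)r_i$. For small $\delta$, the terms in (9) thus have disjoint supports in $T$. Near $t_i$, the value $\Lambda_i(U_{e_i})$ is bounded away from zero, so only the event $H=0$ contributes. If $t_i$ is a Lebesgue point of $\alpha$, the expectation of the $i$-th term is
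$$\frac{\delta^2}{2}\,\frac{h(y_i)^2\,\alpha(t_i)}{r_i\lambda_i(1-\lambda_i)}+o(\delta^2).$$
Using (10) and $\|e_i\|^2=r_i(1-r_i)$, we obtain
$$\sum_{i\in I}(1-r_i)\,\alpha(t_i(\theta))=\bar\alpha\quad\text{for almost every }\theta\in\sigma.\tag{11}$$

By (3), moving $\theta$ along $\xi_{ij}=e_j/r_j-e_i/r_i$ changes $t_i$ and $t_j$, and no other cut point. We differentiate (11) in the sense of distributions.

- If some $j$ is not in $I$, differentiating along $\xi_{ij}$ shows that $\alpha$ is a.e. constant on $J_i$, for each $i\in I$.
- If $I$ contains all indices, differentiate along $\xi_{ij}$ and $\xi_{il}$, with $i,j,l$ distinct. This gives $\alpha''=0$ on each $J_i$. These arcs cover the circle, so $\alpha$ is a.e. constant.

Any two arcs $J_i$ overlap, and their union has full measure. So if $|I|\ge2$, then $\alpha=\bar\alpha$ a.e., and (11) reads $\sum_{i\in I}(1-r_i)=1$. This is false, since there are at least three positive weights. Therefore $I=\{i\}$. Now (11) gives $\alpha=\bar\alpha/(1-r_i)$ on $J_i$. As $\alpha$ has integral $\bar\alpha$, it vanishes a.e. outside $J_i$.

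It follows that $S$ contains the closure of $\gamma(J_i)$, and so contains every vertex of $\sigma$. By (C2) and (8), $F_{\mathcal C}(n_j)=F_\sigma(n_j)$ for all $j$. Thus $\mathcal C$ projects onto $\sigma$. Since there is no vertical edge, $\mathcal C$ has no point strictly above $v_{i+2}$. If $\alpha<1$ on $J_i$, then (10) would put such a point in $S\subset\mathcal C$. Hence $\alpha=1$ on $J_i$, and $\bar\alpha=1-r_i$. By (10),
$$h(y_i)^2=\lambda_i(1-\lambda_i)r_i .$$

Replace $e_i$ by the two vectors $\lambda_ie_i+h(y_i)\nu$ and $(1-\lambda_i)e_i-h(y_i)\nu$, with weights $\lambda_ir_i$ and $(1-\lambda_i)r_i$. Their inner product is $-\lambda_i(1-\lambda_i)r_i^2$, so (3) still holds. Thus $K=\operatorname{conv}(\sigma\cup\{y_i\})$ is a cyclic simplex, and $W$ is its loop noise. Applying (C2) and (8) to the facets of $K$ gives $\mathcal C=K$.

**Case 2: there is a vertical edge, of length $L$.** By (6), $H$ is uniform on $[0,L]$, and all vertical edges have length $L$. So $W$ is projecting for the prism $K=\sigma+[0,L\nu]$. Every facet normal of $K$ satisfies the condition in (8). For $n_j$, take $w\in S$ above $v_j$. For $\pm\nu$, take $w\in S$ at height $L/2$. It therefore suffices to show that every $v_j+L\nu$ is a vertex of $\mathcal C$.

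*At most one is missing.* Choose $\delta_n\downarrow0$ such that the law of $(T,H/\delta_n)$ given $H<\delta_n$ converges to that of a pair $(T_0,V)$. Here $V$ is uniform on $[0,1]$. Take an interior $\theta$ none of whose cut points is an atom of $T_0$. Let $A$ be the union of the arcs $(t_{j-1},t_j)$ for which $v_j+L\nu$ is an active vertex.

The integrand of (9) is $O(\delta)$, and vanishes unless $H<\delta$. Outside any fixed neighborhood of the cut points, it equals $L(\delta-H)_+\mathbf 1\{T\in A\}$ for small $\delta$. Dividing by $\delta_n^2$ and passing to the limit gives
$$\tfrac12=\mathbf E\big[(1-V)\mathbf 1\{T_0\in A\}\big],$$
so $T_0\in A$ a.s. If $v_j+L\nu$ is not a vertex, then $T_0$ avoids $(t_{j-1},t_j)$. Letting $\theta\to v_j$ shows that $T_0=s_j$ a.s. This can hold for only one index, say $j=0$, and it implies $v_0\in S$.

*None is missing.* Suppose that we are in this situation. Let $\sigma'$ be the facet of $\sigma$ opposite to $v_0$. By (8) with $w=v_0$, the vector $n_0$ exposes a facet $G'$ of $\mathcal C$ that contains $\sigma'+[0,L\nu]$. In fact $G'$ equals this prism. This follows from Lemma A.3 if $k=2$, and from the induction hypothesis if $k\ge3$.

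We now cross $G'$, and use primes for the associated objects. The height $H'=h'(\gamma(T))$ is positive exactly when $T\in(s_{-1},s_1)$. It has an atom at zero, so $G'$ has no vertical edge. We claim that some vertex active for $G'$ projects into an edge not contained in $\sigma'$.

Suppose not. Fix a closed ball $B$ in the interior of $\sigma'$. Average (9) for $G'$ over $\theta$ uniform in $B+[L-2\epsilon,L-\epsilon]\nu$. Let $x$ be the component of $\theta-W$ parallel to $G'$. For some constant $c$, the term of an active vertex $y$ is at most $c\delta\,\mathbf 1\{g'_y(x)\le c\delta\}$. Let $E$ be the smallest face of $G'$ containing the projection of $y$. Then $g'_y(x)$ is at least a positive constant times the norm of the component of $x$ parallel to $E$.

- If $\dim E\ge2$, the term contributes $O(\delta^3)$ for fixed $\epsilon$.
- If $E$ is an edge of $\sigma'$, we also have $g'_y(x)\ge L\langle x,\nu\rangle$. For small $\delta$, the term vanishes unless $H\ge L-3\epsilon$ and the $B$-component of $\theta$ lies in a slab of width $O(\delta)$. It contributes at most $c'\epsilon\delta^2$, with $c'$ independent of $\epsilon$.

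For small $\epsilon$, these contributions cannot add up to $\delta^2/2$. This proves the claim.

There is thus a triangle vertical over an edge $e\not\subset\sigma'$ of $G'$, with apex $y$. By (10), every point of $S$ has height $h'$ equal to $0$ or to $\Lambda(U_e)$. The point $v_0\in S$ rules out $e$ being parallel to $\nu$. So $e$ is an edge of $\sigma'+L\nu$, and $U_e$ is a function $U_e(T)$, with
$$h'(\gamma(t))=\Lambda(U_e(t))\quad\text{for }s_{-1}\le t\le s_1 .$$
The left side vanishes at both endpoints, so (C1) forces $e=[v_{-1},v_1]+L\nu$. By (C2), the triangle $v_{-1}v_0v_1$ is parallel to the plane spanned by $e$ and $n_0$. The displayed equality then says that its translate by $L\nu$ is the vertical triangle. So $y=v_0+L\nu$ is a vertex, a contradiction. ∎

**Lemma A.5 (Splitting).** *If $\mathcal C$ has an acute triangle as a face, then it is an orthogonal product $\sigma\times\mathcal C'$, with $\sigma$ a cyclic simplex.*

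*Proof.* Choose a cyclic simplex face of maximal dimension. Use coordinates $(x_1,x')$ parallel and orthogonal to it, and write it as $\sigma\times\{v'\}$. Let $\mathcal C'$ be the projection of $\mathcal C$ onto the second coordinate. Then $v'$ is a vertex of $\mathcal C'$, with fiber $\sigma\times\{v'\}$.

The preimage of an edge $[v',u']$ of $\mathcal C'$ is a face of $\mathcal C$ having this fiber as a facet. By Lemma A.4 and maximality, it equals $\s\!igma\times[v',u']$. As the graph of $\mathcal C'$ is connected, every vertex of $K=\sigma\times\mathcal C'$ is a vertex of $\mathcal C$. Any other vertex $y$ of $\mathcal C$ has $y_1\notin\sigma$.

For $\theta=(\theta_1,\theta')\in K$, consider
$$\psi(\theta')=\mathbf E\big[F_{\mathcal C}(\theta-W)-F_K(\theta-W)\big]\ge0 .$$
This does not depend on $\theta_1$. Indeed, $F_K=F_\sigma+F_{\mathcal C'}$, and (7) for $\mathcal C$ and for $\sigma$ gives the same term $\frac12\|\theta_1\|^2$. The zero set of $\psi$ is closed, and it contains $v'$ by Lemma A.1.

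The zero set is also open in $\mathcal C'$. If $\psi(\theta')=0$, then for every vertex $y\notin K$ and every $w\in S$,
$$F_K(\theta-w)-\langle y,\theta-w\rangle\ge0\quad\text{for all }\theta_1\in\sigma .$$
As a function of $\theta_1$ on the whole space, the left side is convex and unbounded below, since $y_1\notin\sigma$. It has no local minimum, so the inequality is strict for interior $\theta_1$. Fix such a $\theta_1$. By compactness of $S$, the inequalities persist near $\theta'$, and $\psi$ vanishes there.

Hence $\psi=0$ on $\mathcal C'$, and $F_{\mathcal C}=F_K$ on $K-S$. For each $i$, take $w\in S$ with $w_1=v_i$. Since $S\subset\mathcal C$, we have $w'\in\mathcal C'$, and (C2) gives $w+\epsilon n_i\in K$. Thus $F_{\mathcal C}(n_i)=F_\sigma(n_i)$ for all $i$, and $\mathcal C=K$. ∎

**Lemma A.6 (No acute triangles).** *If $\mathcal C$ has no acute triangle as a face, then it is a Thales polytope.*

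*Proof.* Put two edges in the same class if, for suitable orientations, their variables $U_e$ are a.s. equal. Orient the edges of each class $c$ so that they share one variable $U_c$. By Lemma A.3, each two-dimensional face either has all its edges in one class, or is a rectangle whose opposite sides share a class.

We split $\mathcal C$ by classes, using a standard construction of Minkowski summands (Shephard, 1963). Fix a vertex $v_*$. For a vertex $v$, let $v^c$ be the sum of the steps of class $c$ along an edge path from $v_*$ to $v$. This is independent of the path, because two-dimensional faces generate all cycles. Let $\mathcal C^c$ be the convex hull of the points $v^c$.

If $v$ maximizes a generic $x$ on $\mathcal C$, every vertex is joined to $v$ by an $x$-increasing path. So $v^c$ maximizes $x$ on $\mathcal C^c$, and $\mathcal C=v_*+\sum_c\mathcal C^c$. The maximizer on $\mathcal C^c$ jumps, by $\pm e$, exactly across the normal cones of the edges $e$ of class $c$. These are therefore the edge vectors of $\mathcal C^c$.

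Since $\mathbf EW=0$, we have $\langle W,e\rangle=\|e\|^2(U_c-\frac12)$ for $e$ in class $c$. The component of $W$ parallel to $\mathcal C^c$ is thus $(U_c-\frac12)d_c$, for a fixed vector with $\langle d_c,e\rangle=\|e\|^2$ on the class. By (2),
$$\Pi_{\mathcal C}(\theta)=v_*+\sum_c\int_{-1/2}^{1/2}y^*_{\mathcal C^c}(\theta-td_c)\,dt .$$

Take $\theta$ small and generic. As $t$ decreases through $\mathbb R$, the $c$-th maximizer follows an edge path $P_c(\theta)$ from the $d_c$-minimal vertex to the $d_c$-maximal vertex. The path is locally constant in $\theta$. It crosses an edge $e$ at time $\langle\theta,e\rangle/\|e\|^2$, which lies in $(-\frac12,\frac12)$. The Jacobian of $\Pi_{\mathcal C}$ at $\theta$ is therefore
$$\sum_c\sum_{e\in P_c(\theta)}\frac{ee^\top}{\|e\|^2}.$$
This matrix is at most the identity, because projections are $1$-Lipschitz. Testing this bound on each $e$ shows that all vectors in the double sum are pairwise orthogonal.

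The vector $D=\sum_c\sum_{e\in P_c(\theta)}e$ does not depend on $\theta$, since each path has fixed endpoints. Every edge of $\mathcal C^c$ lies on $P_c(\theta)$ for some small generic $\theta$, chosen near the interior of its normal cone. Hence $\langle D,e\rangle=\|e\|^2$ for every oriented edge of $\mathcal C$. The origin projects to the midpoint of each edge, so $[-D/2,D/2]$ satisfies Definition 3.1. ∎

To finish, apply Lemma A.5 as long as there is an acute triangular face. The remaining factor is isometric to a face of lower dimension, so it still has a projecting noise. When the process stops, Lemma A.6 applies. This proves Theorem 3.2. ∎

### Proof of Proposition 4.1

For a Thales polytope, we may project $a$ and $b$ onto its affine hull. They are then vertices. Indeed, the maximizer $y$ of $b-a$ has $y-b$ orthogonal to $\mathcal C$, so $y=b$. Likewise, $a$ is the minimizer.

*1 implies 2.* Flip coordinates so that $a=0$. Then $x\preceq y$ means $\langle x,y\rangle=\|x\|^2$, that is, $x\le y$. In (4), the vertices $y(t)$ must therefore be the level sets $\mathbf 1\{\theta>t\}$, for almost every $t$. For $\theta=(x+y)/2$, these are $x\vee y$ and $x\wedge y$.

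*2 implies 1 and 3.* Flips preserve both properties. The identity $x+y=x\vee y+x\wedge y$ shows that edges join comparable vertices. Definition 3.1 then holds with $a$ and $b$ the least and greatest vertices. By (4), the level sets of each $y\in\mathcal C$ are vertices.

Let $\omega'(t)$ be the vector of right derivatives of the $\omega_i$. For $y\in\mathcal C$,
$$\langle\theta,y\rangle-\Omega(y)+\sum_i\omega_i(0)=\int_0^1\langle\theta-\omega'(t),\mathbf 1\{y>t\}\rangle\,dt\le\int_0^1F_{\mathcal C}(\theta-\omega'(t))\,dt .$$
Let $x_s$ and $x_t$ be maximizing vertices at times $s<t$. Put $z=x_s\vee x_t-x_s=x_t-x_s\wedge x_t\ge0$. Optimality gives $\langle\theta-\omega'(s),z\rangle\le0\le\langle\theta-\omega'(t),z\rangle$, and strict convexity forces $z=0$. So $x_t$ is nonincreasing in $t$, and $y=\int_0^1x_t\,dt$ attains the bound. Hence $Z=-\omega'(U)$, with $U$ uniform on $[0,1]$, represents $\Omega$.

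*3 implies 1.* The squared norm is separable. If $\mathcal C$ is not a Thales polytope, Theorem 3.2 thus gives an acute triangular face $v_1v_2v_3$. On this face, each coordinate is constant, or equals $p_j$ or $1-p_j$ for some $j$. Each $j$ occurs, since the inner product of the two sides at $v_j$ counts such coordinates. We can therefore choose the $\omega_i$ so that $\Omega=\sum_je^{p_j}$ on the face, up to a constant.

Put $\vartheta_j=\langle v_j,\theta\rangle$. Near equal scores, the regularized maximizer is $p_j=\log(\vartheta_j-\tau)$, with $\tau$ fixed by $\sum_jp_j=1$. Implicit differentiation at equal scores gives $\partial_2\partial_3p_1=-\frac29e^{-2/3}<0$. Under any noise, however, $p_1$ is a bivariate distribution function of $(\vartheta_1-\vartheta_2,\vartheta_1-\vartheta_3)$, so this derivative is nonnegative. By Proposition 2.1, $\Omega$ is not representable. ∎

### Proof of Proposition 4.2

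The three families have, respectively, an octahedron, a hexagon and the $3\times3$ Birkhoff polytope as a face. It suffices to exclude all invertible linear images of these faces. Lemma A.3 excludes the hexagon. The other two are not simplices. They are not nontrivial products either, since they have no quadrilateral faces. By Theorem 3.2, they would have to be Thales polytopes. Note that every oriented edge from $x$ to $y$ then has $x\preceq y$.

In the octahedron, $a$ and $b$ are opposite vertices. Let $x$ minimize $b-a$ among the other four. Two of its neighbors are opposite vertices $y,y'$ with $x\preceq y$ and $x\preceq y'$. Both maximize the nonzero functional $x-a$. This is impossible, since their midpoint is interior.

In the $3\times3$ Birkhoff polytope, all six vertices are pairwise adjacent. Order them by $b-a$. Then $\langle y_i-a,y_j-y_i\rangle=0$ for $i\le j$, so the five successive differences are pairwise orthogonal. This is impossible in dimension four.

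For the last claim, let $\eta(\mathcal C)$ be the infimum over $Z$ of the essential supremum in the statement. The limit in the proof of Proposition 2.1 gives $\eta(\mathcal C)\ge\eta(G)$ for each face $G$.

Suppose that $\eta(G)=0$, and take a minimizing sequence $W_n$ in the affine hull of $G$. The same limit shows that each $U_e$ converges in law to a uniform variable. So the sequence is tight, and has a subsequential limit $W$. For almost every $\theta$, the map $y^*_G$ is a.s. continuous at $\theta-W$. Hence $W$ is projecting for $G$. The three faces above therefore have $\eta>0$, and we let $\eta_0$ be the least of these three values. ∎

### Proof of Proposition 4.3

By Proposition 2.1, we may take $d=3$. Any two permutation matrices span an edge. They differ by a cycle of length $\ell=2$ if their parities differ, and of length $\ell=3$ otherwise. On that edge, the regularizer is $\ell(\omega(p)+\omega(1-p))$, up to a constant.

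If $Z$ represents it, the difference of the two scores $\langle y,Z\rangle$ has the law of $\ell X$, where $X=\omega'(U)-\omega'(1-U)$ and $U$ is uniform on $[0,1]$. This variable has no atoms, and $m=\mathbf E|X|$ is finite.

Let $A(s)$ and $B(s)$ count the even and the odd permutations with score at most $s$. Summing over unordered pairs,
$$\int_{\mathbb R}(A-B)^2\,ds=\sum_{\text{opposite parity}}|\langle y-y',Z\rangle|-\sum_{\text{same parity}}|\langle y-y',Z\rangle| .$$
The two sums have nine and six terms, so the expectation is $9\cdot2m-6\cdot3m=0$. Hence $A=B$ a.s., and some even and odd permutations have equal scores. This contradicts the absence of atoms. ∎
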